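\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\bX}{\pmb{X}}
\newcommand{\bb}{\pmb{\beta}}
\newcommand{\PG}{\mathcal{P}_{\mathrm{G}}}
\newcommand{\PS}{\mathcal{P}_{\mathrm{S}}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\bf Honest confidence balls for an unrestricted functional index in sparse semiparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether the data can certify that an estimated direction is close to the true one in the sparse semi-functional partial linear single-index model, when no regularity is assumed for the infinite-dimensional direction or for the link function. For a linear link they cannot. We build confidence balls with finite sample coverage for every direction and every measurable link, and we determine when and how fast their radius can shrink. With Gaussian curves and errors, the radius can tend to zero if and only if the link lies outside an explicit class of entire functions. The probit link is in this class, whereas for the logistic link the best radius is asymptotically $2\pi/\sqrt{\log n}$. For links of exact smoothness $\alpha$ the limit of accuracy is $\sqrt{\log n}\,n^{-2/(4\alpha+1)}$, and any polynomially larger estimation error can be certified up to a constant factor. The exponent $2/(4\alpha+1)$ remains sharp for a class of non-Gaussian curves that includes bounded ones.
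\end{abstract}

\noindent\textit{Keywords:} Functional data analysis; Functional single-index model; Honest confidence set; Adaptive inference; Sparse model; Semiparametrics

\section{Introduction}

Regression on a curve is an infinite-dimensional problem, and fully nonparametric methods pay for this with very slow rates (see eg \citealp{FV06}). Single-index models answer the difficulty by letting the curve $\X$ act through one projection $\langle\theta_0,\X\rangle$ and an unknown link $m$ (see eg \citealp{AFKV08} and \citealp{CHM11}). Once $\theta_0$ is known, the problem is univariate. The infinite dimension has thus been moved into $\theta_0$, and the value of the reduction depends on how well this direction has been found.

\citet{NAV21} combined such a component with a sparse linear effect of many scalar covariates, in the sparse semi-functional partial linear single-index model (SSFPLSIM). Their asymptotic theory is local: it takes place in a ball of radius $o(1/n)$ around the true direction. They point out that a very accurate estimator of $\theta_0$ is needed, and in their application they interpret the estimated direction. This raises a question that comes before any local theory. Can the data themselves produce a small ball which is guaranteed to contain $\theta_0$?

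The available results assume that $\theta_0$ is smooth, whether they concern rates (\citealp{CHM11}, \citealp{BMS22}) or confidence bands (\citealp{Ma16}). Experience with linear problems suggests that such an assumption cannot be avoided. In Gaussian regression, a ball that is honest over all signals has radius at least of order $n^{-1/4}$ when the noise level is known, and does not shrink when it is unknown (\citealp{Li89}, \citealp{Ba04}). Its size adapts to smoothness only in a limited range (\citealp{RV06}), and the usual remedy is to remove troublesome parameters from the model (\citealp{GN10}). See \citet{LSP22} for a related impossibility with Gaussian functional covariates. The single-index model contains the functional linear one, so one might expect the same conclusions for it.

We show that most links behave differently. Projecting on a wrong direction blurs the link. Hence, if fine detail is visible in the regression on $\langle\theta,\X\rangle$, then $\theta$ must be close to $\theta_0$, in all of its infinitely many coordinates at once. The closest earlier ideas come from measurement error problems, where Fourier decay identifies an unknown noise level (\citealp{BM05}) and where nonlinearity gives identification (\citealp{SH13}). Our argument is also one-sided in the sense of \citet{Do88}: data can prove that a function is rough, though not that it is smooth. To our knowledge, no shrinking confidence set was known for an unrestricted functional index.

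There are three main conclusions: i) for Gaussian curves, an honest ball can shrink exactly when $m$ is outside an explicit class of entire functions; ii) for analytic and other very smooth links with a regularly decaying spectrum, the best radius is found link by link, with its constant; iii) for links of smoothness $\alpha$ the best exponent is $2/(4\alpha+1)$, and at any slower polynomial rate honesty costs only a constant factor. The model is given in Section \ref{model} and the balls are constructed in Section \ref{balls}. Results are stated in Section \ref{theory} and summarized, with their limits, in Section \ref{summary}. Proofs and technical lemmas are in the two appendices.

\section{The model}\label{model}

We observe $n$ iid copies $(Y_i,\bX_i,\X_i)$ of a triple satisfying
\begin{equation}\label{eq:model}
Y=\bX^\top\bb_0+m(\langle\theta_0,\X\rangle)+\varepsilon,\qquad \E(\varepsilon\mid\bX,\X)=0 .
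\end{equation}
Here $\bX=(X_1,\dots,X_p)^\top$, where $p\ge1$ may depend on $n$. The variable $\X$ is centred, takes values in an infinite-dimensional separable Hilbert space $\HH$, and has an unknown injective covariance operator $\Gamma$. The link $m$ is only measurable. Write
\[
U_\theta=\langle\theta,\X\rangle,\qquad U=U_{\theta_0},\qquad \|\theta\|_\Gamma^2=\langle\Gamma\theta,\theta\rangle .
\]
The only condition on $\theta_0\in\HH$ is the normalization $\|\theta_0\|_\Gamma=1$. Nonzero directions are compared through the sine of their angle,
\[
d(\theta,\theta')=\{1-\operatorname{corr}^2(U_\theta,U_{\theta'})\}^{1/2}.
\]

A \emph{ball} is a pair of statistics $(\widehat\theta,\hR)$ with $\widehat\theta\ne0$. Fix $\gamma\in(0,1)$. The ball is \emph{honest} over a class $\mathcal P$ of models (\ref{eq:model}) if
\begin{equation}\label{eq:honest}
\PP\{d(\widehat\theta,\theta_0)\le\hR\}\ge1-\gamma\quad\text{for every model in }\mathcal P .
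\end{equation}
As $d$ depends on $\Gamma$, this is a confidence bound on the loss of $\widehat\theta$, as in \citet{CG18}. It says that the fitted index and the true one have squared correlation at least $1-\hR^2$. We have two tasks: i) to obtain (\ref{eq:honest}) with no regularity condition on $\theta_0$ or $m$; ii) to find how small $\hR$ can then be.

\section{The confidence balls}\label{balls}

\subsection{Some initial notation}

For a square integrable real variable $Z$ and $\theta\in\HH$, put
\[
\A_Z(\theta)=\Big(\int_1^2\big|\E(Ze^{itU_\theta})\big|^2dt\Big)^{1/2},\qquad K(x)=\int_1^2\cos(tx)\,dt .
\]
Then $\A_Z(\theta)$ is a seminorm in $Z$, and $\A_Z^2(\theta)=\E\{ZZ'K(U_\theta-U'_\theta)\}$, where primes denote an independent copy. The length of $\theta$ acts as an inverse bandwidth. We set $Z_{i0}=Y_i$ and $Z_{ij}=X_{ij}$ for $1\le j\le p$.

The construction uses two constants $M,L\ge1$ and a nonincreasing function $\Psi$, all specified in Section \ref{assumptions}. Let $\Psi^-(y)=\sup\{s\ge0:\Psi(s)\ge y\}$, with $\sup\emptyset=0$.

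A \emph{dictionary} is a countable family of nonzero $\vartheta_l\in\HH$, with weights $\pi_l>0$ such that $\sum_l\pi_l\le1$, chosen independently of the sample. Fix an orthonormal basis $(b_j)$ of $\HH$. Unless stated otherwise, the dictionary has the following two parts.
\begin{itemize}
\item \emph{The grid.} For each $D\ge1$, it contains the nonzero elements $n^{-4}\sum_{j\le D}z_jb_j$ with integers $|z_j|\le n^7$. Their weights are equal and sum to $1/\{2D(D+1)\}$.
\item \emph{The multiples of a pilot.} If an estimator $\widetilde\theta$ from an independent sample is available, we add $2^j\widetilde\theta$ for $1\le j\le3\log_2n$, with equal weights summing to $1/2$.
\end{itemize}

\subsection{The spectral ball}

Let $B_l$ be the smallest odd integer not below $4\log\{(p+2)/(\gamma\pi_l)\}$, and let $k_l=\lfloor n/B_l\rfloor$. Call $l$ \emph{usable} if $k_l\ge32L$. Only finitely many $l$ are usable, and for them $\epsilon_l=(8L/k_l)^{1/2}\le1/2$.

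For a usable $l$, form $B_l$ disjoint blocks $I$ of $k_l$ observations. Let $T_{lj}$ and $W_l$ be the medians over blocks of
\[
\frac1{k_l(k_l-1)}\sum_{i\ne i'\in I}Z_{ij}Z_{i'j}K(\langle\vartheta_l,\X_i-\X_{i'}\rangle)
\quad\text{and}\quad \frac1{k_l}\sum_{i\in I}\langle\vartheta_l,\X_i\rangle^2 ,
\]
respectively. This is the median-of-means device (see eg \citealp{JL16}). Define
\[
\widehat w_l=\Big(\frac{W_l}{1+\epsilon_l}\Big)^{1/2},\qquad
\widehat s_l=\frac{M^2}{k_l}\Big(\frac{\pi L}{\widehat w_l}\Big)^{1/2},
\]
\[
\Delta_l=\big\{\tfrac23(T_{l0}-22\widehat s_l)\big\}_+^{1/2}-M\max_{1\le j\le p}\big\{2(T_{lj}+22\widehat s_l)\big\}_+^{1/2}.
\]
Thus $\Delta_l$ is a lower bound on the oscillation of the response along $\vartheta_l$ that the scalar covariates cannot explain. Put $R_l=1$ if $\Delta_l\le0$, and otherwise
\[
R_l=\min\big\{1,\ \Psi^-(\Delta_l/(2M^2))/\widehat w_l\big\}.
\]
The \emph{spectral ball} is a pair $(\vartheta_l,R_l)$ with smallest $R_l$. If no $l$ is usable, it is $(b_1,1)$.

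\subsection{The goodness-of-fit ball}

A second ball will be used to find the exact boundary of consistency. It refers to the Gaussian class $\PG$ of Section \ref{assumptions}. For laws $Q,Q'$ on $\R^{p+2}$, let $\dist(Q,Q')$ be the $L^2$ distance between their characteristic functions under the standard Gaussian measure. Let $Q_\theta$ be the law of $(U_\theta,\bX,Y)$ and $\widehat Q_\theta$ its empirical version. Let $\mathcal N_\delta$ be the set of all laws $Q_\theta$ obtained from some model in $\PG$ and some $\theta$ with $d(\theta,\theta_0)\ge\delta$ in that model.

Take a dense sequence $(\theta_l)_{l\ge1}$ in $\HH\setminus\{0\}$ and put
\[
R'_l=\sup\Big\{\delta\in[0,1]:\ \dist(\widehat Q_{\theta_l},\mathcal N_\delta)^2\le\frac{l(l+1)}{\gamma n}\Big\}.
\]
The \emph{goodness-of-fit ball} is a pair $(\theta_l,R'_l)$, $l\le n$, with smallest $R'_l$.

\section{Asymptotic theory}\label{theory}

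\subsection{Some additional notation}

\begin{itemize}
\item For a random variable, $\|Z\|_r=(\E|Z|^r)^{1/r}$. For a function on $\R$, $\|\cdot\|_\infty$ and $\|\cdot\|_{L^2}$ are the usual norms. The letters $c,C$ denote positive constants not depending on $n$.
\item $\mathcal E$ is the class of functions almost everywhere equal to a smooth $h$ such that, for some $C,C'$,
\begin{equation}\label{eq:E}
\|h^{(k)}\|_\infty\le C'C^k\sqrt{k!}\quad\text{for all }k\ge1 .
\end{equation}
By Taylor's and Cauchy's formulas, this means that $h$ is entire and $|h'(x+iy)|\le Ce^{Cy^2}$ for some $C$.
\item The amplitude of the link at frequency $\omega$ is
\[
a_m(\omega)=\Big(\int_\omega^{2\omega}|c_m(\nu)|^2d\nu\Big)^{1/2},\qquad\text{where }c_m(\nu)=\E\{m(U)e^{i\nu U}\}.
\]
\item $\mathcal B_\omega$ is the class of entire functions of exponential type at most $\omega$ that are real and Lipschitz on $\R$, and $e_m(\omega)=\inf_{h\in\mathcal B_\omega}\|m-h\|_\infty$.
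\item $\mathcal M_\alpha(\Lambda)$ is the class of links with $a_m(\omega)\ge\omega^{-\alpha}/\Lambda$ for all $\omega\ge\Lambda$. Such a link has \emph{exact smoothness} $\alpha$ if also $e_m(\omega)\le\Lambda\omega^{-\alpha}$ for $\omega\ge\Lambda$.
\item $t_D=\|\theta_0-\sum_{j\le D}\langle\theta_0,b_j\rangle b_j\|_\Gamma$.
\end{itemize}

\subsection{Assumptions}\label{assumptions}

\begin{description}
\item[\textit{Conditions on the functional variable.}] We have $\X=\sum_j\sqrt{\lambda_j}\,\xi_j\varphi_j$, with unknown eigenvalues $\lambda_j>0$ and eigenfunctions $\varphi_j$. The scores $\xi_j$ are independent, with mean $0$ and variance $1$. Either
\begin{equation}\label{eq:gauss}
\xi_j\sim N(0,1)\quad\text{for all }j,
\end{equation}
or each $\xi_j$ has a $C^\infty$ density $q_j$ and, for known $L_0\le L_1\le\cdots$,
\begin{equation}\label{eq:smooth}
\E\xi_j^4\le L_0,\qquad\int_{\{q_j>0\}}(q_j^{(k)})^2/q_j\le L_k\quad\text{for all }k\ge1 .
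\end{equation}
Under (\ref{eq:gauss}) we take $\Psi(s)=e^{-s^2/2}$ and $L=L_0=3$. Under (\ref{eq:smooth}) we take $\Psi(s)=\inf_{k\ge0}k!\,e^{2L_k}s^{-k}$ and $L=3+L_0+\int_0^\infty(1+s)\Psi(s)ds$.

\item[\textit{Conditions on the moments and on the linear part.}] For a known $M\ge1$,
\begin{equation}\label{eq:mom}
\|Y\|_4\le M,\qquad\max_j\|X_j\|_4\le M,\qquad\sum_j|\beta_{0j}|\le M .
\end{equation}
\end{description}
Let $\PG$ be the class of all models (\ref{eq:model}) satisfying (\ref{eq:gauss}) and (\ref{eq:mom}). Let $\PS$ be the class given by (\ref{eq:smooth}) and (\ref{eq:mom}). Coverage requires nothing else. The next conditions describe the models at which the size of the radius is evaluated.
\begin{description}
\item[\textit{Conditions for the upper bounds.}] We have $\log p=O(n^\eta)$ for every $\eta>0$, and
\begin{equation}\label{eq:affine}
\bX\text{ is an affine function of }(\xi_j)\text{ plus a vector independent of }\X .
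\end{equation}
\item[\textit{Conditions for the lower bounds.}] For some $\sigma>0$,
\begin{equation}\label{eq:noise}
\varepsilon\sim N(0,\sigma^2)\text{ is independent of }(\bX,\X),\quad\text{and}\quad\|Y\|_4\le M/3 .
\end{equation}
\end{description}
In asymptotic statements the law of $\X$, the direction $\theta_0$ and $\sigma$ are fixed. The linear part may change with $n$, and the growth condition on $p$ is understood whenever (\ref{eq:affine}) is assumed.

\begin{remark}
Condition (\ref{eq:smooth}) allows compactly supported scores, hence bounded curves as in \citet{NAV21}. The last bound in (\ref{eq:mom}) is a weak form of sparsity. In $\PG$ and $\PS$ the dependence between $\bX$ and $\X$ is arbitrary, and the errors may be heteroscedastic. Condition (\ref{eq:affine}) covers independent as well as jointly Gaussian covariates. All our lower bounds remain true if $\bb_0$ and the law of $(\bX,\X)$ are known.
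\end{remark}

\subsection{Results}

We begin with coverage, which holds for every sample size.

\begin{theorem}[Honesty]\label{th:honest}
For every $n$, $p$ and dictionary, the spectral ball is honest over $\PG$, respectively over $\PS$. The goodness-of-fit ball is honest over $\PG$.
\end{theorem}

The next result says exactly when an honest ball can shrink. It involves no condition on $\theta_0$.

\begin{theorem}[Dichotomy]\label{th:dich}
Fix $p$ and a model in $\PG$ satisfying (\ref{eq:affine}) and (\ref{eq:noise}).
\begin{enumerate}
\item[a)] If $m\notin\mathcal E$, the radius of the goodness-of-fit ball tends to $0$ in probability.
\item[b)] If $m\in\mathcal E$, there is $c>0$ such that, for every $n$, every ball honest over $\PG$ satisfies $\PP(\hR\ge c)\ge1-\gamma$.
\end{enumerate}
\end{theorem}

\begin{remark}
The class $\mathcal E$ contains the affine functions, the sine and the normal distribution function. It does not contain the logistic function, any polynomial of degree at least two, or any function that fails to be analytic at some point. So the impossibility known for linear problems extends to $\mathcal E$ and no further. The links in $\mathcal E$ are not removed from the model: the ball remains valid for them, and is large.
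\end{remark}

For very smooth links outside $\mathcal E$, the best radius can be found to first order.

\begin{theorem}[Exact radius]\label{th:exact}
Consider a model in $\PG$ whose link satisfies
\[
-\log a_m(\omega)\sim-\log e_m(\omega)\sim b\,\omega^\kappa\quad\text{as }\omega\to\infty,
\]
with $b>0$ and $0<\kappa<2$. Let $u_n=(2b)^{1/\kappa}(\log n)^{1/2-1/\kappa}$ and $\eta\in(0,1)$.
\begin{enumerate}
\item[a)] If (\ref{eq:affine}) holds and $t_D=O(D^{-r})$ for some $r>0$, the spectral ball satisfies $\PP\{\hR\le(1+\eta)u_n\}\ge1-\gamma$ for $n$ large enough.
\item[b)] If (\ref{eq:noise}) holds, every sequence of balls honest over $\PG$ satisfies
\[
\liminf_n\PP\{\hR\ge(1-\eta)u_n\}\ge1-\gamma .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:logit}
For the logistic link $m(u)=1/(1+e^{-su})$ with $s>0$, Theorem \ref{th:exact} holds with
\[
u_n=\frac{2\pi}{s\sqrt{\log n}} .
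\]
\end{corollary}

\begin{remark}
The spectral ball does not use $b$, $\kappa$ or $r$. Part b) holds at each single model, so even a procedure designed for the true $(m,\theta_0)$ cannot improve the constant. In Corollary \ref{cor:logit}, the constant $2\pi/s$ is twice the distance from the real axis to the nearest pole of the link.
\end{remark}

Polynomial rates appear when the link has finite smoothness. For $\alpha>0$, let
\[
v_n=n^{-2/(4\alpha+1)} .
\]

\begin{theorem}[Finite smoothness]\label{th:finite}
Let $\mathcal P$ be $\PG$ or $\PS$.
\begin{enumerate}
\item[a)] Consider a model in $\mathcal P$ satisfying (\ref{eq:affine}), with $m\in\mathcal M_\alpha(\Lambda)$ and $t_D=O(D^{-r})$ for every $r$. For each $\eta>0$, the spectral ball satisfies $\PP(\hR\le n^\eta v_n)\ge1-\gamma$ for $n$ large enough, uniformly in $m$.
\item[b)] Fix a covariate law and a vector $\bb_0$ allowed in $\mathcal P$, any direction $\theta_0$, and $\sigma>0$, such that (\ref{eq:noise}) holds with strict inequality when $m=0$. Let $\Lambda$ be large enough. For each $\eta>0$ there is $c>0$ such that, for $n$ large enough, every ball honest over $\mathcal P$ satisfies
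\[
\sup_m\PP\big(\hR\ge c\sqrt{\log n}\,v_n\big)\ge1-\gamma-\eta .
\]
The supremum is over the links in $\mathcal M_\alpha(\Lambda)$ of exact smoothness $\alpha$ for which (\ref{eq:noise}) holds.
\end{enumerate}
\end{theorem}

The last theorem shows that the error of an arbitrary estimator can be certified. Only the multiples of the pilot are needed in the dictionary.

\begin{theorem}[Certifying an estimator]\label{th:pilot}
Consider a model in $\PG$ satisfying (\ref{eq:affine}), with $m\in\mathcal M_\alpha(\Lambda)$. Suppose that $1/2\le\|\widetilde\theta\|_\Gamma\le2$, and let $\delta=d(\widetilde\theta,\theta_0)$ and $\eta>0$. For $n$ large enough, each statement below about the spectral ball holds with conditional probability at least $1-\gamma$ given $\widetilde\theta$. The constants do not depend on $\theta_0$, $\widetilde\theta$ or $m$.
\begin{enumerate}
\item[a)] $\hR\le C_\eta\max(\delta,\,n^\eta v_n)$.
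\item[b)] $\hR\le C\sqrt{\log n}\,\big[\delta+\{\log(p\log n)/n\}^{2/(4\alpha+1)}\big]$.
\item[c)] If $p$ is fixed, $\delta\le v_n$, and the dictionary is the single element $c\widetilde\theta/v_n$ with weight $1$ and $c$ small enough, then $\hR\le C\sqrt{\log n}\,v_n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Part c) shows that the lower bound in Theorem \ref{th:finite}, which holds at every fixed $\theta_0$, has the right order, logarithm included. Part a) gives adaptive inference. Whatever rate an estimator attains on a class of directions, if this rate is polynomially slower than $v_n$, then a ball honest over all directions attains it too, without knowing the class or $\alpha$. For instance, the usual rate $n^{-r/(2r+1)}$ is certified whenever $r(4\alpha-3)<2$, hence for every $r$ if $\alpha\le3/4$. Note also that $v_n$ is below the barrier $n^{-1/4}$ of linear problems when $\alpha<7/4$, although the error variance is unknown. It is $o(1/n)$ only when $\alpha<1/4$.
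\end{remark}

\section{Summary}\label{summary}

The neighbourhood of $\theta_0$ from which a local theory starts can be replaced by a ball computed from the data, with guaranteed coverage. How small this ball can be is limited by the link. For Gaussian curves and well approximable directions, the picture is the following.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Link & Best honest radius\\
\hline
Linear, probit, sine & bounded away from $0$\\
Logistic & $(2\pi+o(1))/\sqrt{\log n}$\\
Amplitude $\exp(-b\omega^\kappa)$, $\kappa<2$ & $(1+o(1))(2b)^{1/\kappa}(\log n)^{1/2-1/\kappa}$\\
Exact smoothness $\alpha$ (worst case) & $n^{-2/(4\alpha+1)+o(1)}$\\
\hline
\end{tabular}
\end{center}

Some limits should be noted. The dichotomy and the matching logarithmic factors are proved for Gaussian curves only. The lower bounds use alternatives with heteroscedastic errors, which (\ref{eq:model}) allows. They are not claimed for the smaller model in which the errors are known to be independent of the covariates. Finally, the grid and the goodness-of-fit ball are theoretical devices, whereas certifying a pilot needs only $O(pn^2\log n)$ operations once the projections are computed.

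\appendix

\section{Proofs}

The lemmas are in Appendix \ref{lemmas}. We write $w_l=\|\vartheta_l\|_\Gamma$ and $s_l=M^2(\pi L/w_l)^{1/2}/k_l$. All upper bounds for the spectral ball are proved on the event $\Omega$ of Lemma \ref{l:conc}.

We shall use one property of the grid. Let $n$ be large, $1\le w\le n^2$, $D\le n$ and $t_D\le1/2$. Rounding the first $D$ coefficients of $w\theta_0$ gives an element of the grid with
\begin{equation}\label{eq:grid}
\|\vartheta_l-w\theta_0\|_\Gamma\le wt_D+n^{-3},\qquad B_l\le C(D\log n+\log p).
\end{equation}

\subsection{Proof of Theorem \ref{th:honest}}

On $\Omega$ we have $\widehat w_l\le w_l$, so $\widehat s_l\ge s_l$. Lemma \ref{l:conc} then gives
\[
\A_Y^2(\vartheta_l)\ge\tfrac23(T_{l0}-22\widehat s_l),\qquad\A_{X_j}^2(\vartheta_l)\le2(T_{lj}+22\widehat s_l).
\]
Since $\A_\varepsilon=0$, the seminorm property and (\ref{eq:mom}) yield
\begin{equation}\label{eq:semi}
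|\A_{m(U)}-\A_Y|\le M\max_j\A_{X_j}.
\end{equation}
Hence $\Delta_l\le\A_{m(U)}(\vartheta_l)$. Also $\|m(U)\|_2\le\|Y\|_2+\|\bX^\top\bb_0\|_2\le2M^2$. By Lemma \ref{l:fourier}a),
\[
\Delta_l\le2M^2\,\Psi\big(w_l\,d(\vartheta_l,\theta_0)\big).
\]
Therefore $d(\vartheta_l,\theta_0)\le R_l$ for all usable $l$ simultaneously.

For the second ball, $\E\dist(\widehat Q_\theta,Q_\theta)^2\le1/n$. By Markov's inequality and a union bound, with probability at least $1-\gamma$ we have $\dist(\widehat Q_{\theta_l},Q_{\theta_l})^2\le l(l+1)/(\gamma n)$ for all $l$. As $Q_{\theta_l}\in\mathcal N_\delta$ for $\delta=d(\theta_l,\theta_0)$, it follows that $d(\theta_l,\theta_0)\le R_l'$ for all $l$. $\blacksquare$

\subsection{Proof of Theorem \ref{th:dich}}

a) Fix $\delta\in(0,1)$. By Lemma \ref{l:closure}, $\dist(Q_{\theta_0},\mathcal N_\delta)>0$. The map $\theta\mapsto Q_\theta$ is continuous, so $\dist(Q_{\theta_l},\mathcal N_\delta)>0$ for some $l$. For this $l$, $\dist(\widehat Q_{\theta_l},Q_{\theta_l})\to0$ in probability. The sets $\mathcal N_\delta$ decrease as $\delta$ increases, so $\PP(R'_l\le\delta)\to1$.

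b) Take the smooth version of $m$. It is Lipschitz, and $\|S_\tau m-m\|_\infty\to0$ as $\tau\to0$ by Lemma \ref{l:sharp}. So Lemma \ref{l:hidden} applies with $h=h^*=m$, $\varepsilon'=0$ and a small $\tau>0$ not depending on $n$. $\blacksquare$

\subsection{Proof of Theorem \ref{th:exact}}

a) Let $w=(1+\eta/2)^{-1}\{\log n/(2b)\}^{1/\kappa}$ and $D=\lceil(w\log n)^{1/r}\rceil$. The element given by (\ref{eq:grid}) satisfies $\|\vartheta_l-w\theta_0\|_\Gamma\to0$ and $B_l=n^{o(1)}$. So it is usable, $\epsilon_l\to0$, $w_l\sim w$ and $w_ld(\vartheta_l,\theta_0)\to0$. By (\ref{eq:blur}),
\[
\A_{m(U)}(\vartheta_l)\ge\exp\{-(b+o(1))w^\kappa\}=n^{-c+o(1)},\qquad c=\tfrac12(1+\eta/2)^{-\kappa}<\tfrac12 .
\]
Since $\kappa<2$, $w_l\Psi(w_l)$ is smaller than any power of $n$. Thus (\ref{eq:signal}) holds for large $n$, and Lemma \ref{l:size} gives
\[
\hR\le(1+o(1))\sqrt{\log n}/w=(1+\eta/2+o(1))u_n .
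\]

b) Fix $0<b_2<b_1<b$. For integers $k\ge k_0$ choose $h_k\in\mathcal B_k$ with $\|m-h_k\|_\infty\le e^{-b_1k^\kappa}$, where $k_0$ is large enough for this to be possible and $2e^{-b_1k_0^\kappa}\le\sigma/32$. Let $N$ be the first integer with $e^{-b_1N^\kappa}\le n^{-1/2}/\log n$, so that $N\sim\{\log n/(2b_1)\}^{1/\kappa}$.

Replace $m$ by $h_N$. The Kullback--Leibler divergence between the two laws of the sample is at most $n\|m-h_N\|_\infty^2/(2\sigma^2)\to0$. The new model has $\|Y\|_4\le2M/5$ for large $n$.

Put $\tau^2=2b_2N^{\kappa-2}$. Then $\tau\to0$, and $\tau^2k^2/2\le b_2k^\kappa$ for $k\le N$. Applying Lemma \ref{l:sharp} to the differences $h_k-h_{k-1}$ gives
\[
\|S_\tau h_N-h_N\|_\infty\le\|S_\tau h_{k_0}-h_{k_0}\|_\infty+2\sum_{k_0<k\le N}(e^{\tau^2k^2/2}-1)e^{-b_1(k-1)^\kappa}.
\]
The right side tends to $0$, because the terms of the sum are dominated by the summable sequence $\exp\{b_2k^\kappa-b_1(k-1)^\kappa\}$. So Lemma \ref{l:hidden} applies for large $n$, with $h=h_N$, $h^*=h_{k_0}$ and $\varepsilon'=0$. Under the original model, therefore,
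\[
\PP\big(\hR\ge\tau/\sqrt{1+\tau^2}\big)\ge1-\gamma-o(1).
\]
Finally $\tau\sim\sqrt{2b_2}\{\log n/(2b_1)\}^{1/2-1/\kappa}$, and the limit of $\tau/u_n$ tends to $1$ as $b_1,b_2\to b$. $\blacksquare$

\subsection{Proof of Corollary \ref{cor:logit}}

We check the condition of Theorem \ref{th:exact} with $\kappa=1$ and $b=\pi/s$. In the integral defining $c_m(\nu)$, move the contour to $\operatorname{Im}z=2b$. It crosses one simple pole, at $ib$. So $|c_m(\nu)|\sim Ce^{-b\nu}$ as $\nu\to\infty$, and $-\log a_m(\omega)\sim b\omega$.

For $b_1<b$, the function $m$ is bounded and holomorphic on $|\operatorname{Im}z|\le b_1$. By Poisson's formula for the strip, $m$ is the convolution of $\operatorname{Re}m(\cdot+ib_1)$ with the kernel whose Fourier transform is $1/\cosh(b_1\nu)$. Cut this transform off smoothly on $\omega-1\le|\nu|\le\omega$. The change and its derivative are $O(e^{-b_1\omega})$ in $L^2$, so the kernel changes by $O(e^{-b_1\omega})$ in $L^1$. Hence $e_m(\omega)=O(e^{-b_1\omega})$.

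Conversely, a bounded $h\in\mathcal B_\omega$ satisfies $|h(x+iy)|\le\|h\|_\infty e^{\omega|y|}$. Moving the contour to $\operatorname{Im}z=\nu-\omega$ gives $|c_h(\nu)|\le\|h\|_\infty e^{-(\nu-\omega)^2/2}$ for $\nu\ge\omega$. Now use $\|m-h\|_\infty\ge|c_m(\nu)|-|c_h(\nu)|$ at $\nu=\omega+\omega^{2/3}$ to get $e_m(\omega)\ge e^{-(b+o(1))\omega}$. $\blacksquare$

\subsection{Proof of Theorem \ref{th:finite}}

a) We may assume $\eta<2/(4\alpha+1)$. Apply (\ref{eq:grid}) with $w=n^{-\eta/2}/v_n$ and $D=\lceil n^{\eta/8}\rceil$. Then $\|\vartheta_l-w\theta_0\|_\Gamma=O(n^{-3})$ and $B_l\le n^{\eta/8+o(1)}$. The map $\theta\mapsto\A_{m(U)}(\theta)$ is $4M^2$-Lipschitz for $\|\cdot\|_\Gamma$, and $\A_{m(U)}(w\theta_0)=a_m(w)/\sqrt w$. Since $w^{\alpha+1/2}\le n$, we get
\[
\A_{m(U)}(\vartheta_l)\ge w^{-\alpha-1/2}/(2\Lambda)
\]
for large $n$. The ratio of this bound to $(B_l/n)^{1/2}w_l^{-1/4}$ is at least $n^{\eta/8-\eta/16-o(1)}$, and $\Psi$ decreases faster than any power. So (\ref{eq:signal}) holds. Lemma \ref{l:size} gives $\hR\le C\Psi^-(1/n)/w=n^{\eta/2+o(1)}v_n$.

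\medskip
b) We randomize the high frequencies of the link, as in minimax testing (see eg \citealp{IS03}), and then apply Lemma \ref{l:hidden} to what is left.

\emph{Step 1: a family of links.} Let $\phi(x)=\{\sin(\pi x)/(\pi x)\}^2$. Then $\int\phi=1$, $\sum_{k\in\mathbb Z}\phi(x-k)=1$, and the spectrum of $\phi$ lies in $[-2\pi,2\pi]$. For $j\ge2$ put $\omega_j=(4/3)^j$ and $\phi_{jk}(u)=\phi(\omega_ju/(20\pi)-k)$. Given signs $\varsigma=(\varsigma_{jk})$, define
\[
F_j(u)=\cos(\omega_ju)\sum_k\varsigma_{jk}\phi_{jk}(u),\qquad m_\varsigma=c_0\sum_{j\ge2}\omega_j^{-\alpha}F_j .
\]
We have $|F_j|\le1$, so $c_0>0$ can be chosen such that (\ref{eq:noise}) holds for all $\varsigma$. The spectrum of $F_j$ lies in $0.9\,\omega_j\le|\nu|\le1.1\,\omega_j$. Truncating the series shows that $e_{m_\varsigma}(\omega)\le C\omega^{-\alpha}$.

If $|x-k|\le1/4$, then $|\sum_{k'}\varsigma_{jk'}\phi(x-k')|\ge2\phi(x-k)-1>1/2$. So the mean of $F_j^2$ on each cell $|\omega_ju/(20\pi)-k|\le1/2$ is at least $1/16$. The density $f$ of $U$ is continuous by Lemma \ref{l:fourier}c), hence bounded below on some interval. Thus $\|F_jf\|_{L^2}\ge c$ for large $j$, uniformly in $\varsigma$.

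Given a large $\omega$, choose $j$ with $1.2\,\omega\le\omega_j\le1.6\,\omega$. Then $I=[0.85\,\omega_j,1.15\,\omega_j]\subset[\omega,2\omega]$. Let $f_1$ be the part of $f$ with frequencies $|\nu|\le\omega_j/50$. By Lemma \ref{l:fourier}b), $\|f-f_1\|_{L^2}$ is smaller than any power of $\omega$. The spectrum of $F_jf_1$ lies in $\pm I$, and that of $F_{j'}f_1$ avoids $\pm I$ when $j'\ne j$. By Plancherel's identity,
\[
a_{m_\varsigma}(\omega)\ge\sqrt\pi\,c_0\omega_j^{-\alpha}\|F_jf\|_{L^2}-C\|f-f_1\|_{L^2}\ge c\,\omega^{-\alpha}.
\]
So, for $\Lambda$ large enough, every $m_\varsigma$ lies in $\mathcal M_\alpha(\Lambda)$ and has exact smoothness $\alpha$.

\emph{Step 2: the high frequencies cannot be detected.} Let $J$ be the first index with $\omega_J\ge C_1/v_n$, where $C_1$ is a large constant. Set $\varsigma_{jk}=1$ for $j<J$, and draw the other signs independently and uniformly. Write $m_\varsigma=h+g_\varsigma$, where $h$ contains the terms $j<J$. Then $\|g_\varsigma\|_\infty\le C\omega_J^{-\alpha}$.

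Let $P_\varsigma$ be the law of one observation and $\bar P=\E_\varsigma P_\varsigma$. The law $\bar P$ is a model in $\mathcal P$ with link $h$ and $\|Y\|_4\le M/3$. Its error is the Gaussian error plus $\varepsilon'=g_\varsigma(U)$, with fresh signs for each observation.

Given the covariates, $Y-\bX^\top\bb_0-h(U)$ has density $p_\varsigma(y)=p_0(y-g_\varsigma(U))$ under $P_\varsigma$, where $p_0$ is the $N(0,\sigma^2)$ density. Under $\bar P$ its density is $\bar p=\E_\varsigma p_\varsigma$. For independent $\varsigma,\varsigma'$,
\[
1+\chi^2(\E_\varsigma P_\varsigma^{\otimes n},\bar P^{\otimes n})=\E(1+\Xi)^n\le\E e^{n\Xi},\qquad
\Xi=\E_U\int\frac{(p_\varsigma-\bar p)(p_{\varsigma'}-\bar p)}{\bar p}\,dy .
\]
Since $\E_\varsigma g_\varsigma=0$, Jensen's inequality gives $\bar p\ge cp_0$. Also $\int\{p_0(y-a)-p_0(y-a')\}^2/p_0(y)\,dy\le C(a-a')^2$ for bounded $a,a'$. By the Cauchy--Schwarz inequality, flipping $\varsigma_{jk}$ changes $\Xi$ by at most
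\[
c_{jk}=C\omega_J^{-\alpha}\omega_j^{-\alpha}\,\E\phi_{jk}(U).
\]
We have $\sum_k\E\phi_{jk}(U)=1$ and $\E\phi_{jk}(U)\le20\pi L/\omega_j$. So $\sum_{j\ge J}\sum_kc_{jk}^2\le C\omega_J^{-4\alpha-1}$.

Given $\varsigma'$, the variable $\Xi$ is centred. The bounded differences inequality $\E e^{n\Xi}\le\exp(n^2\sum c_{jk}^2/8)$ (\citealp{Mc89}; it extends to countably many signs by martingale convergence) therefore gives
\[
\E e^{n\Xi}\le\exp(CC_1^{-4\alpha-1}).
\]
For $C_1$ large, $\E_\varsigma P_\varsigma^{\otimes n}$ and $\bar P^{\otimes n}$ are thus within $\eta$ in total variation.

\emph{Step 3: the radius is large under $\bar P$.} Put $\tau^2=(\alpha/2)\omega_J^{-2}\log\omega_J$, so that $\tau\asymp\sqrt{\log n}\,v_n$. The function $x^{-2}\log x$ decreases for $x\ge\omega_2$. Hence $e^{\tau^2\omega_j^2}\le\omega_j^{\alpha/2}$ for $2\le j\le J$. By Lemma \ref{l:sharp} and dominated convergence,
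\[
\|S_\tau h-h\|_\infty\le c_0\sum_{2\le j<J}\omega_j^{-\alpha}(e^{\tau^2\omega_j^2}-1)\to0 .
\]
A fixed partial sum $h^*$ of the series for $h$ is Lipschitz and within $\sigma/32$ of $h$. So Lemma \ref{l:hidden} gives $\bar P^{\otimes n}(\hR\ge\tau/2)\ge1-\gamma$ for large $n$. By Step 2, the average over $\varsigma$ of $P_\varsigma^{\otimes n}(\hR\ge\tau/2)$ is at least $1-\gamma-\eta$. $\blacksquare$

\subsection{Proof of Theorem \ref{th:pilot}}

Suppose that $\delta\le1/4$. Let $\vartheta_l$ be a multiple of $\widetilde\theta$ in the dictionary with norm $w\in[w^*,n^2]$, where $w^*\ge4$ is a large constant. By (\ref{eq:blur}),
\[
\A_{m(U)}(\vartheta_l)\ge\Lambda^{-1}e^{-2w^2\delta^2}w^{-\alpha-1/2}\ge2C_0w\Psi(w),
\]
where the second inequality uses $2\delta^2\le1/8$. Since $B_l=n^{o(1)}$, $l$ is usable. So Lemma \ref{l:size} gives $\hR\le3\sqrt{\log n}/w$ as soon as
\begin{equation}\label{eq:suff}
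e^{-2w^2\delta^2}w^{-\alpha-1/4}\ge2C_0\Lambda(B_l/n)^{1/2}.
\end{equation}
In the standard dictionary, $B_l\le C\log(p\log n)$ for the multiples of the pilot. For every $W\in[2w^*,n^2]$, one of them has norm in $[W/2,W]$.

a) Let $\bar\delta=\max(\delta,n^\eta v_n)$. If $\bar\delta>1/4$, use $\hR\le1$. Otherwise take $W=\sqrt{\eta\log n}/(4\bar\delta)$. Then $e^{-2w^2\delta^2}\ge n^{-\eta/8}$ and $w^{-\alpha-1/4}\ge n^{-1/2+\eta/4-o(1)}$. So (\ref{eq:suff}) holds for large $n$, and $\hR\le24\bar\delta/\sqrt\eta$.

b) Take $W=\min[1/\delta,\ c\{n/\log(p\log n)\}^{2/(4\alpha+1)}]$. If $W<2w^*$, then $\delta>1/(2w^*)$ for large $n$, and $\hR\le1$ suffices. Otherwise (\ref{eq:suff}) holds when $c$ is small.

c) Here $B_l$ is constant and $c/(2v_n)\le w\le2c/v_n$, so that $w\delta\le2c$. Again (\ref{eq:suff}) holds when $c$ is small. $\blacksquare$

\section{Technical lemmas}\label{lemmas}

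\subsection{Lemmas for the upper bounds}

\begin{lemma}\label{l:fourier}
Consider a model in $\PG$ or $\PS$. Let $\theta\ne0$, $w=\|\theta\|_\Gamma$ and $\delta=d(\theta,\theta_0)$.
\begin{enumerate}
\item[a)] $|\E\{m(U)e^{iU_\theta}\}|\le\|m(U)\|_2\Psi(w\delta)$. Under (\ref{eq:gauss}), if $\delta<1$, we also have
\begin{equation}\label{eq:blur}
\A_{m(U)}(\theta)\ge e^{-2w^2\delta^2}w^{-1/2}a_m\big(w\sqrt{1-\delta^2}\big).
\end{equation}
\item[b)] If $\ell=\ell_0+\sum_j\ell_j\xi_j$, then $|\E(\ell e^{iU_\theta})|\le2\|\ell\|_2(1+w)\Psi(w)$.
\item[c)] If $w=1$, then $\E U_\theta^4\le L$ and $U_\theta$ has a continuous density bounded by $L$.
\end{enumerate}
\end{lemma}

\noindent\textit{Proof of Lemma \ref{l:fourier}.} Write $U=\sum x_j\xi_j$ and $U_\theta=\sum y_j\xi_j$. In $\ell^2$, the vector $y$ has norm $w$ and is at distance $w\delta$ from $\R x$.

Under (\ref{eq:gauss}), $U_\theta$ is $\pm w\sqrt{1-\delta^2}\,U$ plus an independent $N(0,w^2\delta^2)$ variable. Hence
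\[
|\E\{m(U)e^{itU_\theta}\}|=\big|c_m\big(tw\sqrt{1-\delta^2}\big)\big|\,e^{-t^2w^2\delta^2/2},
\]
which gives both claims in a). Part b) follows from $\E(\ell e^{iU_\theta})=(\ell_0+i\sum\ell_jy_j)e^{-w^2/2}$.

Under (\ref{eq:smooth}), let $v$ be a finitely supported unit vector, and let $q$ be the joint density of the scores in its support. The derivatives of $q_j$ are integrable and vanish almost everywhere on $\{q_j=0\}$. So $\psi_{ja}=q_j^{(a)}(\xi_j)/q_j(\xi_j)$ is centred for $a\ge1$. The variable $\Phi_k=\partial_v^kq/q$ is $k!$ times the coefficient of $z^k$ in
\[
\prod_j\Big(1+\sum_{a=1}^kz^av_j^a\psi_{ja}/a!\Big).
\]
For $|z|=1$, independence bounds the mean squared modulus of this product by $\prod_j\{1+(e-1)^2L_kv_j^2\}\le e^{3L_k}$. By Cauchy's formula, $\|\Phi_k\|_2\le k!\,e^{2L_k}$.

Condition on the other scores and integrate by parts $k$ times along the lines parallel to $v$. By Fubini's theorem, the derivatives involved are integrable on almost every line. If $v\perp x$, then $m(U)$ is constant on these lines, so
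\[
|\langle y,v\rangle|^k\,|\E\{m(U)e^{iU_\theta}\}|\le\|m(U)\|_2\|\Phi_k\|_2 .
\]
Finitely supported vectors are dense in $x^\perp$, so $\langle y,v\rangle$ can be made to approach $w\delta$. This proves a). In the same way, for any $v$ and $k\ge1$,
\[
|\langle y,v\rangle|^k\,|\E(\ell e^{iU_\theta})|\le\E\Big|\ell\Phi_k+k\Phi_{k-1}\sum_j\ell_jv_j\Big|\le2\|\ell\|_2\,k!\,e^{2L_k}.
\]
Letting $\langle y,v\rangle\to w$ proves b).

In c), the Gaussian case is immediate. Otherwise use $\E U_\theta^4\le3w^4+L_0\sum y_j^4$, and Fourier inversion with b) for $\ell=1$. $\blacksquare$

\begin{lemma}\label{l:conc}
Consider a model in $\PG$ or $\PS$, and let $Z_0=Y$ and $Z_j=X_j$. There is an event $\Omega$ of probability at least $1-\gamma$ on which, for all usable $l$ and $0\le j\le p$,
\[
|T_{lj}-\A_{Z_j}^2(\vartheta_l)|\le\tfrac12\A_{Z_j}^2(\vartheta_l)+22s_l,\qquad(1-\epsilon_l)w_l\le\widehat w_l\le w_l .
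\]
\end{lemma}

\noindent\textit{Proof of Lemma \ref{l:conc}.} Drop the indices and write $\A=\A_Z(\vartheta)$. Let $\varrho$ be the density of the measure $\E(Z^2;U_\vartheta\in dx)$. The density of $U_\vartheta$ is at most $L/w$, so $\|\varrho\|_{L^2}^2\le LM^4/w$.

Put $\psi(x)=\E\{ZK(x-U_\vartheta)\}$. From $K(x)=\frac12\int_{1\le|t|\le2}e^{itx}dt$ we get $\|K\|_{L^2}^2=\pi$, $\|\psi\|_\infty\le\A$ and $\|\psi\|_{L^2}^2=\pi\A^2$. Hence
\[
\E\{Z^2\psi^2(U_\vartheta)\}\le\|\psi\|_\infty\|\psi\|_{L^2}\|\varrho\|_{L^2}\le ks\A^2,
\]
\[
\E\{Z^2Z'^2K^2(U_\vartheta-U'_\vartheta)\}\le\pi\|\varrho\|_{L^2}^2\le k^2s^2 .
\]
By the variance formula for U-statistics, the statistic of one block has mean $\A^2$ and variance at most $4s\A^2+4s^2$. By Chebyshev's inequality, with probability at least $7/8$ its error is at most
\[
\{32(s\A^2+s^2)\}^{1/2}\le\A^2/2+22s .
\]
Likewise, with probability at least $7/8$, the block mean of $U_\vartheta^2/w^2$ is within $\epsilon_l$ of $1$.

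By Hoeffding's inequality, each of the $p+2$ medians violates its bound with probability at most $\exp\{-2B_l(3/8)^2\}\le\gamma\pi_l/(p+2)$. A union bound and the inequality $(1-\epsilon_l)/(1+\epsilon_l)\ge(1-\epsilon_l)^2$ complete the proof. $\blacksquare$

\begin{lemma}\label{l:size}
Consider a model in $\PG$ or $\PS$ satisfying (\ref{eq:affine}). There is $C_0=C_0(M,L)$ with the following property. If $l$ is usable, $w_l\ge1$ and
\begin{equation}\label{eq:signal}
\A_{m(U)}(\vartheta_l)\ge C_0\big\{(B_l/n)^{1/2}w_l^{-1/4}+w_l\Psi(w_l)\big\},
\end{equation}
then, on $\Omega$, the spectral ball satisfies
\[
\hR\le\frac{\Psi^-(n^{-1/2}w_l^{-1/4})}{(1-\epsilon_l)w_l}.
\]
\end{lemma}

\noindent\textit{Proof of Lemma \ref{l:size}.} On $\Omega$ we have $\widehat s_l\le\sqrt2s_l$. With all amplitudes evaluated at $\vartheta_l$, Lemma \ref{l:conc} gives
\[
\Delta_l\ge\A_Y/\sqrt3-6\sqrt{s_l}-M\max_j\big(2\A_{X_j}+11\sqrt{s_l}\big).
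\]
By (\ref{eq:affine}) and Lemma \ref{l:fourier}b), $\A_{X_j}\le6Mw_l\Psi(w_l)$. Also $\sqrt{s_l}\le C(B_l/n)^{1/2}w_l^{-1/4}$. Using (\ref{eq:semi}), for $C_0$ large enough we get
\[
\Delta_l\ge\A_{m(U)}/2\ge2M^2n^{-1/2}w_l^{-1/4}.
\]
The claim follows from the definition of $R_l$. $\blacksquare$

\begin{lemma}\label{l:closure}
In the setting of Theorem \ref{th:dich}, if $\dist(Q_{\theta_0},\mathcal N_\delta)=0$ for some $\delta>0$, then $m\in\mathcal E$.
\end{lemma}

\noindent\textit{Proof of Lemma \ref{l:closure}.} Take laws in $\mathcal N_\delta$, indexed by $i$, that tend to $Q_{\theta_0}$. Along a subsequence their characteristic functions converge almost everywhere, so the laws converge weakly. Their first coordinates are centred Gaussian with variance tending to $1$, and we rescale them to standard normal variables $A_i$.

The index of the $i$th model can be written $\rho_iA_i+\delta_iV_i$, where $V_i$ is standard normal and independent of $A_i$, $\delta_i\ge\delta$ and $\rho_i^2+\delta_i^2=1$. Let $m_i$ be the link of this model and $Y_i^*$ its response minus its linear part. Let $H_k$ be the Hermite polynomials, normalized by $\E H_k^2(G)=k!$ for a standard normal $G$. Their generating function gives
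\[
\E\{Y_i^*H_j(A_i)H_k(V_i)\}=\rho_i^j\delta_i^k\,\E\{m_i(G)H_{j+k}(G)\}.
\]
Consequently, for all $j,k\ge0$,
\begin{equation}\label{eq:herm}
(\rho_i/\delta_i)^k\,\E\{Y_i^*H_j(A_i)H_k(V_i)\}=\E\{Y_i^*H_{j+k}(A_i)\}.
\end{equation}

Along a further subsequence, $\rho_i/\delta_i\to\lambda$, the coefficient vectors tend to some $\bb$, and $(A_i,V_i,\bX_i,Y_i)$ converges in law. The limit can be written $(U,V,\bX,Y)$, where $(U,\bX,Y)$ has the true law and $V$ is standard normal and independent of $U$. By (\ref{eq:mom}), the products in (\ref{eq:herm}) are uniformly integrable. So (\ref{eq:herm}) holds in the limit, with $Y^*=Y-\bX^\top\bb$.

Let $\mu(U)=\E(Y^*\mid U)$ and $f_k(U)=\E\{Y^*H_k(V)\mid U\}$. By (\ref{eq:gauss}), (\ref{eq:affine}) and (\ref{eq:noise}), $\mu-m$ is affine and $\operatorname{Var}(Y^*\mid U)$ is a constant $C^2$. The Cauchy--Schwarz inequality gives $|f_k|\le C\sqrt{k!}$ for $k\ge1$.

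Let $F_k$ be a $k$-fold primitive of $\lambda^kf_k$. Gaussian integration by parts and (\ref{eq:herm}) give, for all $j\ge0$,
\[
\E\{F_k(U)H_{j+k}(U)\}=\lambda^k\,\E\{f_k(U)H_j(U)\}=\E\{\mu(U)H_{j+k}(U)\}.
\]
So $\mu-F_k$ is almost everywhere a polynomial of degree less than $k$. This holds for every $k\ge1$. Hence $\mu$ has a smooth version with $\|\mu^{(k)}\|_\infty\le C|\lambda|^k\sqrt{k!}$, and $m\in\mathcal E$. $\blacksquare$

\subsection{Lemmas for the lower bounds}

Below, $G$ denotes a standard normal variable. The first lemma inverts a Gaussian blur.

\begin{lemma}\label{l:sharp}
Let $h$ satisfy (\ref{eq:E}) and let $2\tau^2C^2<1$. Then
\[
S_\tau h=\sum_{k\ge0}\frac{(-\tau^2/2)^k}{k!}\,h^{(2k)}
\]
is well defined, $\E\,S_\tau h(u+\tau G)=h(u)$ for all $u$, and $\|S_\tau h-h\|_\infty\to0$ as $\tau\to0$. If $h\in\mathcal B_\omega$, this applies to every $\tau$. If $h\in\mathcal B_\omega$ is bounded, then
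\[
\|S_\tau h-h\|_\infty\le(e^{\tau^2\omega^2/2}-1)\|h\|_\infty .
\]
\end{lemma}

\noindent\textit{Proof of Lemma \ref{l:sharp}.} Since $(2k)!\le4^kk!^2$, the $k$th term is bounded by $C'(\tau^2C^2)^k$ for $k\ge1$. This gives convergence and the limit as $\tau\to0$.

Expand each $h^{(2k)}(u+\tau G)$ in its Taylor series. We have $\E|G|^j\le\sqrt{j!}$ and $(2k+j)!\le2^{4k+j}k!^2j!$. So the term of index $(k,j)\ne(0,0)$ has absolute mean at most $C'(2\tau^2C^2)^{k+j/2}$, and the double series can be rearranged:
\[
\E\,S_\tau h(u+\tau G)=\sum_{k,j\ge0}\frac{(-1)^k(\tau^2/2)^{k+j}}{k!\,j!}\,h^{(2k+2j)}(u)=h(u).
\]

Bernstein's inequality states that $\|g^{(k)}\|_\infty\le\omega^k\|g\|_\infty$ if $g$ has exponential type at most $\omega$ and is bounded on $\R$ (\citealp{Bo54}, Chapter 11). Applied to $h'$, it shows that (\ref{eq:E}) holds with any $C>0$. Applied to a bounded $h$, it gives the last bound. $\blacksquare$

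\medskip
The last lemma hides a part of the index in a random direction of very high dimension. It uses the fact that such a projection looks like independent Gaussian noise (compare \citealp{DF84}). The errors are then coupled with this projection so that the law of the data is asymptotically unchanged.

\begin{lemma}\label{l:hidden}
Let $\mathcal P$ be $\PG$ or $\PS$. Consider a model in $\mathcal P$ with link $h$, with $\|Y\|_4\le2M/5$, and with error $\varepsilon'+\sigma G$, where $G$ is independent of $(\bX,\X,\varepsilon')$. Let $\tau>0$ be such that Lemma \ref{l:sharp} applies to $h$. Suppose that
\[
\|S_\tau h-h\|_\infty\le\sigma/16,\qquad\|h-h^*\|_\infty\le\sigma/32
\]
for some $h^*$ with Lipschitz constant at most $\sigma/(8\tau)$. Then, for every $n$, every ball honest over $\mathcal P$ satisfies, under this model,
\[
\PP\big(\hR\ge\tau/\sqrt{1+\tau^2}\big)\ge1-\gamma .
\]
\end{lemma}

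\noindent\textit{Proof of Lemma \ref{l:hidden}.} Put $z_u(x)=S_\tau h(u+\tau x)-h(u)$. The assumptions give
\begin{equation}\label{eq:z}
\E z_u(G)=0,\qquad|z_u(x)|\le\sigma(1+|x|)/8 .
\end{equation}

\emph{Step 1: a coupling.} Given $(\bX,\X,\varepsilon')$ and a real variable $V$, generate a response as follows. Draw independent standard normal variables $V',V''$. Choose $A$ uniformly among $|V|,|V'|,|V''|$. Its mean given $(V,V')$ is $\bar A=(|V|+|V'|+\sqrt{2/\pi})/3$. Given all these variables, draw a sign $\chi$ with mean
\[
\{z_U(V)-z_U(V')\}/(\sigma\bar A).
\]
By (\ref{eq:z}), this number lies in $[-1,1]$. Set
\begin{equation}\label{eq:alt}
Y=\bX^\top\bb_0+h(U)+\varepsilon'+\sigma\chi A .
\end{equation}

This construction has two properties. First, $\E(\sigma\chi A\mid\bX,\X,V)=z_U(V)$, by (\ref{eq:z}). Second, suppose that $V$ is standard normal and independent of $(\bX,\X,\varepsilon')$, and condition on this triple. Then $A$ has the law of $|G|$. Exchanging $V$ and $V'$ shows that $\E(\chi\mid A)=0$. So $\chi A$ is standard normal, and (\ref{eq:alt}) reproduces the model in the statement.

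\emph{Step 2: the alternatives.} Let $\zeta\sim N(0,I_N)$ be independent of the covariates and of $\varepsilon'$, and put
\[
v=N^{-1/2}\sum_{j\le N}\zeta_j\lambda_j^{-1/2}\varphi_j .
\]
For fixed $\zeta$, let $P_\zeta$ be the law obtained from Step 1 with $V=\langle v,\X\rangle=N^{-1/2}\sum_{j\le N}\zeta_j\xi_j$. By the first property,
\[
\E(Y\mid\bX,\X)=\bX^\top\bb_0+S_\tau h(\langle\theta_0+\tau v,\X\rangle).
\]
So $P_\zeta$ is a model (\ref{eq:model}) with direction proportional to $\theta_0+\tau v$.

Given $\zeta$, we have $\E V^4\le3\|v\|_\Gamma^4+L_0N^{-2}\sum\zeta_j^4$. This is at most $4$ with probability tending to $1$ as $N\to\infty$, and then $\E A^4\le4$. In the original model, both $\|Y-\sigma G\|_4$ and $3^{1/4}\sigma$ are at most $2M/5$. So under $P_\zeta$ we have $\|Y\|_4\le(2M/5)\{1+(4/3)^{1/4}\}\le M$. Thus $P_\zeta\in\mathcal P$ with probability tending to $1$.

\emph{Step 3: the mixture is indistinguishable.} Fix $n$. Draw $\zeta$, and then a sample from $P_\zeta$. Given the covariates and the $\varepsilon'_i$, the vector $(V_1,\dots,V_n)$ is centred Gaussian with covariance matrix $(N^{-1}\sum_{j\le N}\xi_{ij}\xi_{i'j})_{i,i'}$. This matrix tends to $I_n$ in probability. So the conditional law tends to $N(0,I_n)$ in expected total variation. By the second property in Step 1, the law of the sample tends in total variation to its law under the original model.

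\emph{Step 4: no centre is close to the hidden direction.} Let $\Pi$ be the projection of $\R^N$ on the span of the $n$ observed vectors $(\xi_{ij})_{j\le N}$. The sample depends on $\zeta$ only through $\Pi\zeta$, and $\E\|\Pi\zeta\|^2\le n$. Given the sample, $(I-\Pi)\zeta$ is standard Gaussian on the kernel of $\Pi$. Hence
\[
\langle\Gamma\widehat\theta,v\rangle/\|\widehat\theta\|_\Gamma=O_p(\sqrt{n/N}).
\]
Also $\langle\Gamma\theta_0,v\rangle\to0$ and $\|v\|_\Gamma\to1$ in probability. It follows that
\[
d(\widehat\theta,\theta_0+\tau v)\ge\tau/\sqrt{1+\tau^2}-o_p(1).
\]

Let $\eta>0$. By honesty and Step 2, the event $\{\hR\ge\tau/\sqrt{1+\tau^2}-\eta\}$ has probability at least $1-\gamma-o(1)$ under the mixture. By Step 3, letting $N\to\infty$, it has probability at least $1-\gamma$ under the original model. Finally let $\eta\to0$. $\blacksquare$

\end{document}
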